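# Causal Stencils Behind Hidden Variables and Coarse Grids: Light-Cone Identification for Deterministic Analytic Dynamics

Claude

*Autonomous unpublished manuscript*

**Key Points:**

- We study deterministic analytic grid dynamics that do not collapse dimensions, started from random data with densities.
- With $D$ variables per cell, the law of $D+1$ frames of any nonconstant analytic observable determines its light cone, which is a rational polytope.
- For polynomial rules and observables, a stencil is compatible with the observed field exactly when its convex hull contains that polytope.

## Abstract

Stencil learning infers causal links between neighboring grid cells under the assumption that the observed field obeys its own local update rule. Hidden variables, cell averaging, and sparse sampling break that assumption. We determine what remains identifiable for deterministic, translation-invariant, real-analytic lattice dynamics that do not collapse dimensions and whose initial data have finite-dimensional densities.

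We prove that the light cone of any nonconstant analytic observable, defined through interventions on the hidden state, is a rational polytope. If there are $D$ variables per cell, an explicit formula recovers this polytope from the law of $D+1$ observed frames, and $D$ frames do not suffice in general. No faithfulness, causal sufficiency, or genericity of the observable is assumed. No piecewise Lipschitz model with finitely many hidden variables per cell can reproduce the field unless the convex hull of its stencil contains the light cone.

For polynomial rules and observables the converse also holds, which characterizes all compatible stencils. In that case the observed field obeys an exact finite rational recursion inside its light cone. As an application, cell averages at any known resolution and sampling interval identify the convex hull of the fine-grid parents of a scalar analytic rule.

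## Plain Language Summary

Gridded Earth science data usually show a few of many interacting quantities, averaged over large cells and recorded at long intervals. We ask which causal conclusions survive this loss of detail. For an idealized class of deterministic systems, a finite number of snapshots reveals the fastest speed at which a disturbance can travel in each direction. When the equations are polynomial, these speed limits also decide exactly which patterns of links between cells could have produced the data.

## 1 Introduction

Nichol et al. (2025) introduced Causal Space-Time Stencil Learning (CaStLe), which pools all neighborhoods of a grid to learn one local causal graph. Its justification requires the parents of each observed cell to be observed neighbors at the previous time. Their main application shows how demanding this is. Aerosol optical depth is a column integral of part of a climate model's state, and it is recorded much less often than the model is updated. Winds, vertical structure, and intermediate times are hidden from the analysis.

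Those authors leave three questions open: how sampling rate and resolution should be related, what happens when the assumptions fail, and what the target of inference should be when there is no clear advection. A prior question underlies all three. If the physics is local but we see one degraded field, does any causal property of the physics remain identifiable?

We answer this for deterministic analytic dynamics, under two nondegeneracy conditions stated in Section 2.2. The identifiable object is the *light cone*, which records how fast an intervention on the hidden state can reach the observed field from each direction.

Section 2 gives background and assumptions, and Section 3 states the theorems. Section 4 applies them to coarse grids, Section 5 shows where they are sharp, and Section 6 discusses their limits. The main proofs are in the appendices.

### Contributions

First, we show that the light cone is a rational polytope that can be read from $D+1$ frames, whatever the initial correlations. Second, for polynomial systems we prove a converse to the Courant–Friedrichs–Lewy (CFL) condition: the observed field has an exact recursion that reaches no farther than its light cone. Third, we show that hidden variables cannot make a slower stencil imitate a faster system. For polynomial systems, this yields the complete set of stencils that observations cannot exclude.

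## 2 Background: Related Work and Mathematical Scope

### 2.1 Related Work

**Causal discovery.** Nichol et al. (2026) extend CaStLe to several observed fields. Time series methods that allow latent variables typically rely on faithfulness (Gerhardus & Runge, 2020). Linearity and non-Gaussian noise give identification results for hidden components and subsampling (Geiger et al., 2015; Gong et al., 2015). Light-cone forecasting takes the propagation speed as an input (Goerg & Shalizi, 2012).

**Delay embedding.** Takens (1981) and Barański et al. (2020) reconstruct finite-dimensional states from generic observables. The embedding theorem of Guo and Billings (2003) treats finite lattices, with a reconstruction dimension that grows with the lattice. Our observable is arbitrary and need not determine the state.

**Exact recursions.** Rational input-output equations are classical for finite-dimensional polynomial systems (Sontag, 1979, 2026). Bellotti et al. (2022) eliminate hidden moments of lattice Boltzmann schemes by the Cayley–Hamilton theorem, and Polemitis et al. (2026) study exact memory for coarsened upwind advection. The existence of *some* rational recursion in our polynomial setting follows from finite generation of intermediate difference fields (R. M. Cohn, 1965; Levin, 2008). What is new in Theorem 2 is its optimal shape.

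**Sources of the methods.** Causal cones have been studied for finite-state automata (Milnor, 1988) and for algebraic actions, where polyhedra arise (Bieri & Groves, 1984; Einsiedler et al., 2001). We borrow linearization over noncommutative rings from control theory (Xia et al., 2002), and Newton polygons from the theory of difference modules (Kedlaya, 2010). Appendix D uses information dimension (Rényi, 1959) in an argument resembling the entropy decrement of Tao (2016).

### 2.2 Partially Observed Local Systems

Each cell $i\in\mathbb Z^d$ has a state $x_t(i)\in\mathbb R^D$, and we observe a scalar field $y$:

$$x_{t+1}(i)=f\big(x_t(i+s):s\in S\big),\qquad y_t(i)=h\big(x_t(i+b):b\in B\big). \tag{1}$$

The sets $S,B\subset\mathbb Z^d$ are finite. The analyst knows none of $S,B,f,h$. We make three assumptions.

**A1) Analyticity:** $f$ and $h$ are real-analytic everywhere, and $h$ is not constant.

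**A2) No Collapse:** for each finite $\Lambda\subset\mathbb Z^d$, the map $x_0\mapsto(x_1(i))_{i\in\Lambda}$ has a surjective differential at some point.

**A3) Initial Densities:** every finite set of coordinates of $x_0$ has a joint Lebesgue density.

We call the system *polynomial* if $f$ and $h$ are polynomials.

Assumption A2 holds for an explicit time step $x+\epsilon G(x)$ whenever $|\epsilon|$ times the $\ell^\infty$ operator norm of $G'(0)$ is below one. Explicit finite difference schemes for Burgers' equation with polynomial fluxes are examples. Assumption A3 allows long-range dependence and nonstationary initial data.

## 3 Methodology: Identifying the Light Cone

### 3.1 Notation

The *influence set* $I_t$ consists of the cells $j$ for which changing $x_0(j)$ alone can change $y_t(0)$. Its reach in direction $n\in\mathbb R^d$ is

$$\delta_t(n)=\max_{j\in I_t}n\cdot j .$$

These are interventional quantities. Offsets point toward causes, so they point upwind.

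*Frame* $u$ is the field $y_u$. A finite set $\Gamma$ of space-time points $(u,j)$ is *singular* if $(y_u(j))_{(u,j)\in\Gamma}$ has no density. This is a property of the observed law alone.

### 3.2 Theoretical Properties

**Theorem 1 (Identification).** *Assume A1–A3.*

*(a) There is a nonempty polytope $C$, with support function $c(n)=\max_{v\in C}n\cdot v$, such that $\delta_t(n)-t\,c(n)$ is bounded in $t$ for each $n$. Every vertex has the form $j/s$ with $j\in\mathbb Z^d$ and $s\in\{1,\dots,D\}$. The points of $I_t$ stay within a bounded distance of $tC$.*

*(b) Frames $0,\dots,D$ contain a singular set. Let $r$ be the least integer for which frames $0,\dots,r$ contain one, and let $\Gamma$ be any inclusion-minimal singular set in those frames. Put $\gamma_u(n)=\max\{n\cdot j:(u,j)\in\Gamma\}$, with $\max\emptyset=-\infty$. Then*

$$c(n)=\max_{0\le u<r}\frac{\gamma_u(n)-\gamma_r(n)}{r-u}. \tag{2}$$

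*In particular, the law of frames $0,\dots,D$ determines $C$.*

We call $C$ the *light cone*. Formula (2) uses only the shape of $\Gamma$.

An *exact stencil* is a finite nonempty set $W\subset\{1,2,\dots\}\times\mathbb Z^d$ for which some Borel function $\Phi$ satisfies

$$y_t(i)=\Phi\big(y_{t-s}(i+j):(s,j)\in W\big)$$

almost surely, for all $i$ and all $t$ at least the largest lag in $W$. Its *velocity hull* is $V(W)=\operatorname{conv}\{j/s:(s,j)\in W\}$.

**Theorem 2 (CFL condition and its converse).** *Assume A1–A3.*

*(a) Every exact stencil satisfies $C\subseteq V(W)$.*

*(b) If the system is polynomial, there is an exact stencil with rational $\Phi$ and $V(W)=C$.*

Part (a) is the domain-of-dependence argument of Courant et al. (1928). Part (b) shows that hidden variables can be eliminated with finite memory and no increase in speed.

We next allow competing explanations that violate our assumptions. A map is *piecewise Lipschitz* if its domain is a countable union of Borel sets on each of which it is Lipschitz. This includes smooth maps, rational maps, and thresholds. A *model with stencil $S'$* is a system

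$$z_{t+1}(i)=f'_{t,i}\big(z_t(i+s):s\in S'\big),\qquad y'_t(i)=h'_{t,i}\big(z_t(i+b):b\in B'\big).$$

Here $z_t(i)\in\mathbb R^{D'}$ for some finite $D'$, the set $B'$ is finite, and all the maps are piecewise Lipschitz. The law of $z_0$ is arbitrary. A finite nonempty $S'\subset\mathbb Z^d$ is *compatible* if some such model gives the whole field $y'$ the law of $y$.

**Theorem 3 (Compatible stencils).** *Assume A1–A3.*

*(a) If $S'$ is compatible, then $C\subseteq\operatorname{conv}S'$.*

*(b) If the system is polynomial and $C\subseteq\operatorname{conv}S'$, then $S'$ is compatible. The model can be chosen rational, with the same rules at every cell and time.*

Part (a) does not follow from a domain-of-dependence argument, because the competing model may store copies of distant data in its initial state. The proof shows that this would require a fixed positive amount of storage per cell at each of infinitely many scales.

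### 3.3 Recovery from Spatial Replicates

If $x_0$ is spatially stationary and ergodic, one realization of frames $0,\dots,D$ determines their law by the ergodic theorem, and hence determines $C$. For polynomial systems a finite grid suffices, and stationarity is unnecessary.

**Algorithm 1.** *Inputs:* frames $0,\dots,D$ on a grid of side $N$, and an integer $\kappa$.

1. **Step A.** For $r=1,\dots,D$, form a matrix with one column for each monomial of degree at most $\kappa$ in the values $y_u(i+j)$, where $0\le u\le r$ and $j\in\{0,\dots,\kappa\}^d$. Use one row for each cell $i$ whose window fits in the grid.
2. **Step B.** Stop at the first $r$ with a nonzero kernel. Choose a nonzero polynomial of least degree in that kernel.
3. **Step C.** Let $\Gamma$ be the set of points $(u,j)$ occurring in this polynomial, and return (2).

**Proposition 4.** *For a polynomial system satisfying A1–A3, take $\kappa$ large enough in terms of $(f,h)$, and $N$ large enough in terms of $(f,h,\kappa)$. Then Algorithm 1, run in exact arithmetic, returns $c$ with probability one.*

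## 4 Results: Coarse Grids and Sparse Sampling

Consider a fine system with $q$ variables per cell that satisfies A1–A3 and has light cone $C_0$. Suppose that only $y_{kt}(mi)$ is recorded, for known positive integers $m$ and $k$. Taking $h$ to be an average over $m^d$ cells gives ordinary coarse-grained data.

**Corollary 5.**

*(a) For every $k$, the law of the first $qm^d+1$ recorded frames determines $C_0$.*

*(b) For a polynomial system, the Moore stencil $\{-1,0,1\}^d$ is compatible with the record if and only if $k\max_{v\in C_0}\|v\|_\infty\le m$.*

*(c) Suppose $q=1$ and $f$ is nonconstant, and let $S$ be its set of true parents. Then A2 holds automatically, and $C_0=\operatorname{conv}S$.*

*Proof.* Group the cells into blocks of $m^d$, and compose $k$ steps. This gives a system (1) with $D=qm^d$. By Lemma A, property A3 passes from $x_t$ to $x_{t+1}$, so the grouped system satisfies A2. Its influence sets are $\lfloor I_{kt}/m\rfloor$, so its light cone is $(k/m)C_0$. Theorems 1 and 3 give (a) and (b).

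For (c), order cells by $n\cdot j$, breaking ties lexicographically, and let $s^*$ be the largest parent. The function $x_1(i)$ depends on $x_0(i+s^*)$, while $x_1(i')$ does not for $i'<i$. The Jacobian is therefore triangular, which gives A2.

If $j$ is the largest cell on which a function $g$ depends, then $g(x_1)$ depends on no cell beyond $j+s^*$. Its derivative at that cell is

$$(\partial_jg)(x_1)\,\frac{\partial x_1(j)}{\partial x_0(j+s^*)},$$

which is nonzero by A1 and A2. Hence $\delta_t(n)=\delta_0(n)+t\,n\cdot s^*$. ∎

For a scalar rule on a $3\times3$ neighborhood, arbitrarily coarse averages thus decide which of the four diagonal neighbors are parents. For a rule on the five-point cross, they decide this for all four neighbors.

As an illustration, let $x_{t+1}(j)=\alpha x_t(j-1)+\beta x_t(j)$ with $\alpha\beta\ne0$, and average over pairs of cells. The averages satisfy

$$y_{t+2}(i)=2\beta\,y_{t+1}(i)-\beta^2y_t(i)+\alpha^2y_t(i-1).$$

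This exact recursion has no lag-one link between neighbors. Formula (2) still gives the correct cone, $[-\tfrac12,0]$.

**Corollary 6.** *Among systems satisfying A1–A3 with at most $D$ variables per cell, frames $0,\dots,D$ still identify $C$ after independent Gaussian measurement errors of unknown common variance are added.*

*Proof.* Suppose fields $y$ and $\tilde y$, with error variances $\tau\ge\tilde\tau$, give the same noisy law. Dividing characteristic functions shows that $\tilde y$ has the law of $y$ plus independent Gaussian noise of variance $\tau-\tilde\tau$. If $\tau>\tilde\tau$, then $\tilde y$ has no singular set in these frames, contrary to Theorem 1. So the two noiseless laws agree. ∎

## 5 Validation: Sharpness of the Results

**The number of frames is optimal.** Let $x_{t+1}(i)_a=x_t(i)_{a+1}$ for $a<D$, let $x_{t+1}(i)_D=x_t(i+s)_1$, and observe the first component. Frames $0,\dots,D-1$ list the initial data whatever $s$ is, yet $C=\{s/D\}$. This example also attains the bound on denominators.

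**Determinism cannot simply be dropped.** Let $u_0$, $y_0$, and $\varepsilon_t$ have independent standard normal entries, and set

$$u_{t+1}(i)=\frac{u_t(i+s)+\varepsilon_t(i)}{\sqrt2},\qquad y_{t+1}(i)=\frac{u_t(i+s)-\varepsilon_t(i)}{\sqrt2}.$$

Each step is orthogonal, so $y$ is white noise for every $s$. Nevertheless, $y_t(0)$ depends on $u_0(ts)$ for $t\ge1$. With process noise, identification therefore needs a further assumption.

## 6 Discussion

Under A1–A3, the light cone is a causal target that survives hidden variables, averaging, and subsampling. Cell size enters our bound on the number of frames needed to identify it, and the sampling interval does not. For polynomial systems, the ratio of sampling interval to cell size decides whether a nearest-neighbor explanation exists.

These are identification results. We prove no error rates, and Algorithm 1 may be expensive and badly conditioned. Theorem 2 gives no bound on the memory of its recursion. Operational climate models contain switches and spatially varying coefficients, which (1) and A1 exclude. Finally, $C$ records the reach of influence rather than its strength. A centered scheme can have a symmetric light cone even in a strong wind.

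## Appendices

### Appendix A: Densities and Differentials

Let $\mathcal A$ be the ring of real-analytic functions of finitely many coordinates of $x_0$. It is a domain, and we write $K$ for its fraction field. Each nonzero element of $\mathcal A$ vanishes only on a null set. Differentials lie in the $K$-vector space with basis $dx_0(j)_a$.

**Lemma A.** *Under A3, a vector $(g_1,\dots,g_p)$ of elements of $\mathcal A$ has a density if and only if $dg_1,\dots,dg_p$ are linearly independent over $K$.*

*Proof.* If they are independent, some $p\times p$ minor of the Jacobian is a nonzero analytic function. The map is then a submersion off a null set, so preimages of null sets are null. Otherwise every point is critical, and the image is null by Sard's theorem. ∎

Define $\sigma^jg=g(x_0(\cdot+j))$ and $\phi g=g(x_1)$. These operations commute, and $y_t(j)=\sigma^j\phi^t y_0(0)$. By A2, the range of $x_1$ on each finite set contains an open set. Hence $\phi$ is injective and extends to $K$. In particular, no $y_t(0)$ is constant.

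### Appendix B: Proof of Theorem 1

We first encode differentials as vectors over a division ring. We then bound their degrees above and below, and finally deduce the geometry.

**Part I: The recurrence.** Let $\mathcal R$ be the ring of finite sums $\sum_jc_j\sigma^j$ with $c_j\in K$, multiplied according to $\sigma^jc=\sigma^j(c)\sigma^j$. It is an iterated skew Laurent extension of a field, and so a Noetherian domain. It therefore has a division ring of fractions $\mathcal Q$, in which finitely many elements always have a common left denominator (Goodearl & Warfield, 2004).

Fix $n\in\mathbb R^d$, and put $\deg\sum c_j\sigma^j=\max\{n\cdot j:c_j\neq0\}$. Since $\mathcal R$ is a domain,

$$\deg(ab)=\deg a+\deg b,\qquad \deg(a+b)\le\max(\deg a,\deg b).$$

The rule $\deg(a^{-1}b)=\deg b-\deg a$ extends $\deg$ to $\mathcal Q$ with the same properties (P. M. Cohn, 1995, Section 9.1). Applying $\phi$ to coefficients gives an injective endomorphism of $\mathcal R$. It extends to $\mathcal Q$ and preserves degrees. The degree of a vector or matrix is the largest degree of its entries.

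Identify $\sum c_{a,j}\,dx_0(j)_a$ with the row $(\sum_jc_{a,j}\sigma^j)_a\in\mathcal R^D$, and put $\omega_t=dy_t(0)\neq0$. Then

$$dy_t(j)=\sigma^j\omega_t,\qquad \deg\omega_t=\delta_t(n).$$

By Lemma A and clearing denominators, frames $0,\dots,u$ contain a singular set exactly when $\omega_0,\dots,\omega_u$ are left dependent over $\mathcal Q$. Hence $1\le r\le D$, and $\omega_0,\dots,\omega_{r-1}$ are independent.

Minimality of $\Gamma$ gives a relation

$$\sum_{(u,j)\in\Gamma}c_{u,j}\,dy_u(j)=0,\qquad 0\neq c_{u,j}\in\mathcal A. \tag{B1}$$

From here on we use only (B1) and the fact that $\Gamma$ is a nonempty set in frames $0,\dots,r$.

With $a_u=\sum_jc_{u,j}\sigma^j$, the relation reads $\sum_ua_u\omega_u=0$, and $\deg a_u=\gamma_u(n)$. We have $a_r\ne0$ by the choice of $r$. Some earlier $a_u$ is nonzero because $\omega_r\ne0$. Substituting $x_t$ for $x_0$ in (B1) and using the chain rule gives

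$$\omega_{t+r}=\sum_{u<r}\phi^t(b_u)\,\omega_{t+u},\qquad b_u=-a_r^{-1}a_u. \tag{B2}$$

Let $\lambda$ be the right side of (2). Then $\deg b_u\le\lambda(r-u)$, with equality for some $u<r$.

**Part II: Upper bound.** By (B2),

$$\delta_{t+r}(n)-\lambda(t+r)\le\max_{u<r}\big[\delta_{t+u}(n)-\lambda(t+u)\big].$$

By induction, $\delta_t(n)-\lambda t$ is bounded above.

**Part III: Lower bound.** We must exclude persistent cancellation in (B2). Consider polynomials over $\mathcal Q$ in a symbol $z$ satisfying $zb=\phi(b)z$. Define the weight

$$w\Big(\sum p_uz^u\Big)=\max_u(\deg p_u+\lambda u),$$

and call an exponent *active* if it attains the maximum.

For nonzero $p$ and $p'$, the coefficient of $z^s$ in $pp'$ is $\sum_{u+v=s}p_u\phi^u(p'_v)$. Each term has weight at most $w(p)+w(p')$, with equality exactly when $u$ and $v$ are both active. If $s$ is the sum of the two largest active exponents, exactly one term attains equality. The same holds for the sum of the two smallest. Both sums are therefore active in $pp'$. So a product has at least two active exponents whenever one factor does.

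The polynomial $\chi=z^r-\sum_{u<r}b_uz^u$ has at least two active exponents. For $t\ge r$, division by the monic polynomial $\chi$ gives

$$z^t=p'\chi+p,\qquad p'\neq0,\qquad p=\sum_{u<r}p_uz^u.$$

If $w(p)<\lambda t$, then $z^t-p=p'\chi$ has only one active exponent, which is impossible. Hence $\deg p_u\ge\lambda(t-u)$ for some $u<r$.

By (B2), the left $\mathcal Q$-linear map $z^t\mapsto\omega_t$ annihilates every left multiple of $\chi$. Thus $\omega_t=\sum_{u<r}p_u\omega_u$. The matrix with independent rows $\omega_0,\dots,\omega_{r-1}$ has a right inverse $M$ over $\mathcal Q$, so $(p_0,\dots,p_{r-1})=\omega_tM$. It follows that

$$\delta_t(n)\ge\max_u\deg p_u-\deg M\ge\lambda t-|\lambda|r-\deg M.$$

**Part IV: Geometry.** The function $\lambda(n)=\lim_t\delta_t(n)/t$ is finite and sublinear. It is therefore the support function of a nonempty compact convex set $C$, which proves (2).

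By (2), each value $c(n)$ equals $n\cdot v$ for some $v$ in the finite set

$$V=\Big\{\frac{j-j'}{r-u}:(u,j),(r,j')\in\Gamma,\ u<r\Big\}.$$

Off finitely many hyperplanes this $v$ is unique, and by continuity it is locally constant. It is then the gradient of $c$, and so belongs to $C$. The sets $C$ and $\operatorname{conv}(V\cap C)$ thus have the same support function on a dense set, and they are equal.

Write $C$ as a finite intersection of half-spaces $n_a\cdot v\le c(n_a)$. By Part II, points of $I_t$ violate the corresponding inequalities for $tC$ by bounded amounts. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by the largest violation times a constant depending only on the normals. This proves the last claim of (a). ∎

*Proof of Proposition 4.* View the monomials of Step A as polynomials in $x_0$, and let $g_1,\dots,g_p$ be a basis of their span. For large $N$, there are $p$ windows, at cells $i_1,\dots,i_p$, that depend on disjoint sets of initial variables. Independent functions have a nonsingular evaluation matrix at some choice of points. Hence $\det[\sigma^{i_b}g_a]$ is a nonzero polynomial, and it is almost surely nonzero. The kernel in Step A then consists exactly of the true polynomial identities.

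Polynomials are algebraically dependent exactly when their differentials are linearly dependent. So for large $\kappa$, Step B stops at the $r$ of Theorem 1. The chosen identity has least degree, so its derivative in any variable that occurs in it is not an identity. Differentiating it gives a relation (B1), and (2) follows. ∎

### Appendix C: Proof of Theorem 2

*Proof of (a).* Fix $n$ and put $c'=\max_{v\in V(W)}n\cdot v$. By induction on $t$, there is a constant $A$ such that $y_t(0)$ is almost surely a Borel function of finitely many $x_0(j)$ with $n\cdot j\le c't+A$.

Suppose $\delta_t(n)>c't+A$. Then $y_t(0)$ and these coordinates have independent differentials, and so they have a joint density by Lemma A. But their law is carried by the graph of a Borel function, which is a null set. Hence $\delta_t(n)\le c't+A$, and $c(n)\le c'$. ∎

Part (b) rests on a finiteness property of fields. Write $E^{(u)}$ for the $u$-fold sumset of $E$, with $E^{(0)}=\{0\}$.

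**Lemma C.** *Let $E,F\subset\mathbb Z^d$ be finite and nonempty. For each $u\geq0$, let $g_u$ be a rational function of the variables at the cells $F+E^{(u)}$. Then for all large $T$,*

$$g_T\in L_T^-:=\mathbb R\big(\sigma^jg_u:\ 0\le u<T,\ j\in E^{(T-u)}\big).$$

*Proof.* Let $\mathcal V_T$ be the set of variables at the cells $F+E^{(T)}$, ordered lexicographically by cell and then by component. Put $L_T=L_T^-(g_T)\subseteq\mathbb R(\mathcal V_T)$. For a field $L$ between $\mathbb R$ and $\mathbb R(\mathcal V_T)$, and for $v\in\mathcal V_T$, let $e_T(L,v)\in\{1,2,\dots,\infty\}$ be the degree of $v$ over $L(v'\in\mathcal V_T:v'<v)$.

**Part I: The degrees stabilize.** For $s\in E$, the shift $\sigma^s$ maps $L_{T-1}$ into $L_T^-$. It also maps $\mathcal V_{T-1}$ into $\mathcal V_T$ and preserves order. Enlarging the base field cannot raise a degree, so

$$e_T(L_T,\sigma^sv)\le e_T(L_T^-,\sigma^sv)\le e_{T-1}(L_{T-1},v). \tag{C1}$$

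Fix $v_0\in\mathcal V_0$. For $\alpha\in\mathbb N^E$, put $v_\alpha=\sigma^{\sum\alpha_ss}v_0$ and $e(\alpha)=e_{|\alpha|}(L_{|\alpha|},v_\alpha)$. By (C1), the set $\{(\alpha,\ell)\in\mathbb N^E\times\mathbb N:e(\alpha)\le\ell\}$ is upward closed. By Dickson's lemma it has finitely many minimal elements. Take $T$ larger than $|\alpha|$ for all of these elements and all choices of $v_0$.

Every $v\in\mathcal V_T$ is some $v_\alpha$ with $|\alpha|=T$. If $e(\alpha)$ is finite, then $(\alpha,e(\alpha))$ lies above a minimal element $(\beta,\ell)$ with $|\beta|<T$. We can therefore lower one coordinate of $\alpha$ by one without increasing $e$. Now (C1) gives

$$e_T(L_T^-,v)=e_T(L_T,v).$$

If $e(\alpha)=\infty$, this equality holds because $L_T^-\subseteq L_T$.

**Part II: Equal degrees give equal fields.** Let $\mathcal Z\subseteq\mathcal V_T$ be the set of variables of infinite degree, and let $L$ be either $L_T^-$ or $L_T$. The set $\mathcal Z$ is algebraically independent over $L$.

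For $v\notin\mathcal Z$, the elements of $\mathcal Z$ after $v$ are algebraically independent over $L(v':v'\le v)$. Adjoining them therefore leaves the degree of $v$ unchanged. The tower law gives

$$[\mathbb R(\mathcal V_T):L(\mathcal Z)]=\prod_{v\notin\mathcal Z}e_T(L,v).$$

This number is finite and is the same for both fields, so $L_T^-(\mathcal Z)=L_T(\mathcal Z)$.

Write $g_T=P_1(\mathcal Z)/P_2(\mathcal Z)$, where $P_1$ and $P_2$ have coefficients in $L_T^-$. Since $\mathcal Z$ is algebraically independent over $L_T$, every coefficient of $g_TP_2-P_1$ vanishes. Any nonzero coefficient of $P_2$ then shows that $g_T\in L_T^-$. ∎

*Proof of (b).* Choose a positive integer $k$ such that the vertex set $E$ of $kC$ lies in $\mathbb Z^d$. A point of $ukC$ has the form $\sum_{s\in E}\mu_ss$ with $\mu_s\ge0$ and $\sum\mu_s=u$. Rounding the $\mu_s$ to nonnegative integers with the same sum moves this point by a bounded amount. By Theorem 1(a), there is thus a finite $F$ with $I_{ku}\subseteq F+E^{(u)}$ for all $u$.

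Apply Lemma C to $g_u=y_{ku}(0)$. It expresses $y_{kT}(0)$ as a rational function of earlier observations on

$$W=\{(ks,j):1\le s\le T,\ j\in E^{(s)}\},$$

and $V(W)=C$. Applying $\sigma^i\phi^t$ moves this identity to every cell and every later time. Its denominator remains a nonzero polynomial in $x_0$ because $\phi$ is injective. By A3, almost surely none of these denominators vanishes. ∎

### Appendix D: Proof of Theorem 3

*Proof of (a).* Suppose $S'$ is compatible but $C\not\subseteq\operatorname{conv}S'$. Then some primitive integer vector $n$ satisfies $c(n)>c':=\max_{s\in S'}n\cdot s$. After a unimodular change of lattice coordinates, $n$ is the first basis vector. Write $\delta_t=\delta_t(n)$.

Since $y$ and $y'$ have the same law, we may couple $x_0$ and $z_0$ so that $y=y'$ almost surely. For a cube $\Lambda$, let $X_\Lambda$ and $Z_\Lambda$ be the restrictions of $x_0$ and $z_0$ to it. Let $3\Lambda$ be the concentric cube with three times the side.

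**Part I: Each cube stores data from outside itself.** We claim that there are $\eta>0$ and $L_0$ with the following property. Every cube $\Lambda$ of side $L\ge L_0$ has a vector $Y_\Lambda$ of at least $\eta|\Lambda|$ observations such that:

1. $Y_\Lambda$ is a piecewise Lipschitz function of $Z_\Lambda$;
2. $Y_\Lambda$ is an analytic function of $X_{3\Lambda}$;
3. $(X_\Lambda,Y_\Lambda)$ has a density.

Choose $R\geq1$ with $S,B,S',B'\subseteq[-R,R]^d$. By translation, take $\Lambda=\{1,\dots,L\}^d$. Set $t=\lfloor L/(4R)\rfloor-1$. In both systems, an observation at time $t$ depends only on initial cells within sup-distance $L/4$.

Let $Y_\Lambda$ list the values $y_t(j)$ with

$$L-\delta_t<j_1\le L-c't-R,\qquad L/4<j_a\le3L/4\quad(a\ge2).$$

Since $\delta_t/t\to c(n)>c'$, there are at least $\eta L^d$ of them when $L$ is large. The cells $j+B'+S'^{(t)}$ lie in $\Lambda$, and the cells $j+I_t$ lie in $3\Lambda$. This gives properties 1 and 2.

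Let $\ell$ be the lexicographically largest point of $I_t$, so that $\ell_1=\delta_t$. Then $y_t(j)$ depends on the cell $j+\ell$, which lies outside $\Lambda$. No $y_t(j')$ with $j'$ lexicographically before $j$ depends on that cell. The differentials of $(X_\Lambda,Y_\Lambda)$ are therefore independent, and Lemma A gives property 3.

**Part II: Measuring storage.** Choose an integer $J$ with $J\eta3^{-d}>D'$. Fix a cube of side $3^JL_0$ and all its triadic subcubes down to side $L_0$. Only finitely many variables and maps are involved. There is thus an event of positive probability on which all these variables are bounded and each map in property 1 is evaluated on a single Lipschitz piece. Condition on that event. This preserves the existence of densities.

For any list $U$ of these variables, define

$$\rho(U)=\lim_{\nu\to\infty}\frac{H(\lfloor\nu U\rfloor)}{\log\nu},\qquad \rho(U\mid V)=\rho(U,V)-\rho(V),$$

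where $H$ is Shannon entropy. The limit is taken along one subsequence on which all these finitely many ratios converge.

The function $\rho$ inherits the chain rule, subadditivity, and monotonicity under conditioning. Counting quantization cells gives $0\le\rho(U\mid V)\le\dim U$. It also gives $\rho(U\mid V)=0$ when $U$ is a Lipschitz function of $V$. A bounded vector with a density has $\rho(U)=\dim U$ (Rényi, 1959).

Using properties 1, 3, and 2 in that order,

$$
\begin{aligned}
\rho(Z_\Lambda\mid X_\Lambda)&=\rho(Y_\Lambda\mid X_\Lambda)+\rho(Z_\Lambda\mid X_\Lambda,Y_\Lambda)\\
&\ge\eta|\Lambda|+\rho(Z_\Lambda\mid X_{3\Lambda}).
\end{aligned}\tag{D1}
$$

**Part III: Storage runs out.** Let $\theta_a$ be the largest value of $\rho(Z_\Lambda\mid X_\Lambda)/|\Lambda|$ among the subcubes of side $3^aL_0$. A cube $\Pi$ at level $a+1$ has $3^d$ children, and its central child $\Lambda$ satisfies $3\Lambda=\Pi$. Subadditivity, with (D1) applied to that child, gives

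$$\rho(Z_\Pi\mid X_\Pi)\le\sum_{\Lambda\text{ child}}\rho(Z_\Lambda\mid X_\Pi)\le(\theta_a-\eta3^{-d})\,|\Pi|.$$

Thus $\theta_{a+1}\le\theta_a-\eta3^{-d}$. Since $\theta_0\le D'$, we obtain $\theta_J<0$, a contradiction. ∎

*Proof of (b).* Put $P_u=(u\operatorname{conv}S')\cap\mathbb Z^d$. Since $C\subseteq\operatorname{conv}S'$, Theorem 2(b) gives an integer $T$ and a rational $\Phi$ such that, almost surely,

$$y_{t+T}(i)=\Phi\big(y_{t+u}(i+j):0\le u<T,\ j\in P_{T-u}\big).$$

Set $\Phi=0$ where its denominator vanishes. Define the hidden state by

$$z_t(i)=\big(y_{t+u}(i+j):0\le u<T,\ j\in P_{T+d-u}\big).$$

Consider the entry $(u,j)$ of $z_{t+1}(i)$. By Carathéodory's theorem, $j$ is a nonnegative combination of at most $d+1$ points of $S'$, with total weight $T+d-u\ge d+1$. Some $s\in S'$ has weight at least one, so $j-s\in P_{T+d-u-1}$.

If $u+1<T$, the required value is the entry $(u+1,j-s)$ of $z_t(i+s)$. If $u+1=T$, then $j-s\in P_d$. Since $P_d+P_{T-u'}\subseteq P_{T+d-u'}$ for every $u'<T$, the function $\Phi$ computes the required value from entries of $z_t(i+s)$. Hence $z$ obeys a fixed rational rule with stencil $S'$.

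Finally, fix $j_0\in P_{T+d}$. Then $y_t(i)$ is the entry $(0,j_0)$ of $z_t(i-j_0)$, which supplies the observation map. ∎
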